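# Optimal Parameter Estimation from Simulated Data on an Unknown Moving Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the parameter of a black-box model can be estimated when its output lies within distance $\sigma\ge0$ of an unknown manifold that moves with the parameter. Suppose the manifold has dimension $d\ge3$ and smoothness $\beta>1$. With $T$ observations and $S$ sequentially chosen model runs, we show that the minimax error is of exact order
$$\frac{\sigma+\max(S,T)^{-\beta/d}}{\sqrt{\min(S,T)}}.$$
For noiseless data, this is the product of the manifold estimation rate and the parametric rate. We also find the minimax error when all runs must be made offline, as in surrogate modeling. It can be polynomially larger, whatever training parameters are used. The corresponding rates for surfaces and curves are obtained up to logarithmic factors, with two restrictions in the offline problem for curves. The optimal estimators learn an equation for the manifold from both data sets and never estimate a density.

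**Keywords.** Parameter estimation, surrogate modeling, simulation-based inference, singular likelihood, manifold learning, minimax rate

## 1. Introduction

Estimating the parameters of a model that can be simulated, but whose likelihood cannot be evaluated, is a basic inverse problem. We study the version in which the data occupy a low-dimensional set. A run of the model at $\theta\in\mathbb R^m$ returns a point
$$Y(\theta)=G(\theta,U)+\xi(\theta)\in\mathbb R^n, \tag{1}$$
where $G$ is unknown, $U$ is a hidden variable of dimension $d<n$, and $\xi$ is a noise of size at most $\sigma$. For example, $G(\theta,\cdot)$ could be a trajectory of a differential equation, read at an unrecorded random time $U$. Given $T$ observations generated at a hidden parameter $\theta^\dagger$, and a budget of $S$ runs, we want to estimate $\theta^\dagger$.

Jiang and Harlim [1] approach such problems by expanding the likelihood in a diffusion maps basis learned from the training runs. Their error analysis concerns densities on one fixed manifold, evaluated at the training parameters. In their two Lorenz-96 experiments, however, the data lie on or near a curve that changes with the parameter. Without noise, the laws at different parameters are then typically mutually singular, and that analysis does not apply. The experiments raise two questions. How accurately can the parameter be recovered when the geometry is unknown and moves? How much is lost by making all runs offline?

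The closest theory falls into two classes. The first treats parameter inference directly. It includes minimum distance estimators [2, 3] and neural surrogates built on asymptotically Gaussian summaries [4]. The minimum distance guarantees allow singular laws, but are at best of order $T^{-1/2}$. For two simple hypotheses with smooth densities, the trade-off between simulations and observations is known [5]. The second class treats the recovery of the geometry. Up to logarithms, one manifold can be located from $S$ points with error $S^{-\beta/d}$ [6]. Tang and Yang [7] show that the optimal error for a whole family of manifolds is $S^{-\beta/(d+m)}$.

In this paper, we answer both questions with matching upper and lower bounds. The optimal errors can be much smaller than either class of results suggests. For a noiseless surface with $d=\beta=2$, $m=1$ and $S=T=N$, the orders are as follows, up to logarithms.

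| Benchmark or method | Error |
|---|---|
| Parametric rate | $N^{-1/2}$ |
| Recovery of the family of manifolds | $N^{-2/3}$ |
| Optimal offline parameter estimation (Theorem 2.2) | $N^{-7/6}$ |
| Optimal sequential parameter estimation (Theorem 2.1) | $N^{-3/2}$ |

Several ingredients have precedents. The exponent $\beta/d+1/2$ is that of randomized quadrature [8], whose noisy version is treated in [9]. There the sampling law is known and the sampling locations are observed, whereas here both are hidden. Learning a statistic and correcting it by simulation is the idea behind [10, 11, 12]. Lemma 3.2 is a sampling inequality of the type developed in [13, 14]. Our treatment of curves combines close pairs with interpolation, as is done for variance estimation in [15, 16]. Cardinal polynomials like those in Lemma 5.1 also enter the lower bound of [15].

Section 2 gives the model and the main theorems. Section 3 constructs the estimators, and Section 4 bounds their errors. Section 5 proves the lower bounds, and Section 6 summarizes the results and their limitations. The Appendix gives the additional construction needed for curves.

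## 2. Parameter Estimation on a Moving Data Manifold

### 2.1. Formulation

Let $\mathcal M=[0,1]^m$, $\mathcal U=[0,1]^d$, $n>d$, $\beta>1$ and $k=\lceil\beta\rceil-1$. We write $\|\cdot\|_\beta$ for the $C^{k,\beta-k}$ Hölder norm, normalized to dominate the Lipschitz constant. The data manifold at $\theta$ is $\mathcal N_\theta=G(\theta,\mathcal U)$. We consider all models (1) with the following properties.

**(A1)** $\|G\|_\beta\le L$, and $|G(\theta,u)-G(\theta,u')|\ge|u-u'|/L$.

**(A2)** $\int_{\mathcal U}\operatorname{dist}(G(\theta,u),\mathcal N_\vartheta)\,du\ge|\theta-\vartheta|/L$ for all $\theta,\vartheta\in\mathcal M$.

**(A3)** $U$ has a density with values in $[1/L,L]$. The random function $\xi:\mathcal M\to\mathbb R^n$ satisfies $\|\xi\|_\infty\le\sigma$ and $\|\xi\|_\beta\le L$.

Condition (A2) says that the manifold moves with the parameter. Different manifolds may intersect, and $m$ may exceed the codimension. The density of $U$ need not be continuous. The noise may depend on $U$ and need not be centered.

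Every run and every observation uses an independent, unobserved copy of $(U,\xi)$. We denote the runs by $(\theta_i,y_i)$ and the observations by $y_t^\dagger$, with hidden variables $u_i$ and $u_t^\dagger$. The true parameter lies in $\mathcal M_0=[1/4,3/4]^m$.

An *offline* method chooses $\theta_1,\dots,\theta_S$, possibly at random, before seeing any data. A *sequential* method may choose each $\theta_i$ using the observations and all earlier runs. In both cases the estimate $\hat\theta$ is an arbitrary function of all the data, and may use $d,\beta,L,\sigma$. The minimax errors $R_{\rm off}$ and $R_{\rm seq}$ are the infima of those $\Delta$ for which some method of the given type satisfies
$$\mathbb P(|\hat\theta-\theta^\dagger|>\Delta)\le1/4$$
for every model and every $\theta^\dagger\in\mathcal M_0$.

Throughout, $L$ is a sufficiently large constant and $T\le S^\gamma$ for an arbitrary fixed $\gamma\ge1$. All other constants, including those in $\lesssim$ and $\asymp$, depend only on $d,m,n,\beta,L,\gamma$. We assume $0\le\sigma\le\sigma_0$ and $S,T\ge N_0$ for suitable constants $\sigma_0,N_0$. The symbol $\Lambda$ denotes a factor $C(\log S)^C$ that may change from line to line. Statements involving $O_P$ are uniform over the model, $\theta^\dagger$ and $\sigma$. We ignore rounding when splitting samples, and set
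$$h=S^{-1/(d+m)}.$$

### 2.2. Optimal Errors

**Theorem 2.1.** *Let $\ell=(S\vee T)^{-1/d}$ and $\tau=\sigma+\ell^\beta$. If $d\ge3$, then*
$$R_{\rm seq}\asymp\frac{\tau}{\sqrt{S\wedge T}}.$$
*If $d=2$, the same holds up to a factor $\Lambda$. If $d=1$, then, up to a factor $\Lambda$, $R_{\rm seq}$ equals*
$$\frac{\sigma+\sqrt{\sigma\ell^\beta}}{\sqrt{S\wedge T}}+\frac{\ell^\beta}{S\wedge T}.$$

**Theorem 2.2.** *Let $\ell=h\wedge T^{-1/d}$, $\tau=\sigma+\ell^\beta$, and*
$$\Delta_*=\min\left\{\eta^\beta+\frac{\sigma+\eta h^{\beta-1}+\lambda\ell^\beta}{\sqrt{S\eta^m\lambda^d}}\ :\ \eta,\lambda\in(0,1],\ S\eta^m\lambda^d\ge1\right\}. \tag{2}$$
*If $d\ge3$ and $m\ne2$, then*
$$R_{\rm off}\asymp\frac{\tau}{\sqrt T}+\Delta_*. \tag{3}$$
*For all $d\ge2$ and $m\ge1$, (3) holds up to a factor $\Lambda$. For $d=1$ and $T\ge S^{1/(m+1)}$, it holds up to a factor $\Lambda$ among methods whose training parameters are independent and uniform on $\mathcal M$.*

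Below, $\ell$ and $\tau$ take the values belonging to the type of method under discussion.

**Remark 2.3.** For $d\ge2$, the minimum in (2) is attained at $\lambda=1$. Balancing the remaining terms gives
$$\Delta_*\asymp\Big(\frac{\tau^2}{S}\Big)^{\frac{\beta}{2\beta+m}}+\begin{cases}\sqrt{\tau h^{\beta-1}/S}+h^{\beta-1}/S,&m=1,\\[2pt] (h^{2\beta-2}/S)^{\frac{\beta}{2\beta+m-2}},&m\ge2.\end{cases}$$
The first term is a nonparametric regression rate with noise level $\tau$. The others arise because the velocity of the manifold is known only to accuracy $h^{\beta-1}$. Once $T>h^{-d}$, the observations themselves lower $\tau$, since they describe $\mathcal N_{\theta^\dagger}$ better than the training data do.

**Remark 2.4.** Even when the model is fully known, an error of order $\sigma/\sqrt T$ is unavoidable in the worst case (Section 5). For $d\ge3$ and $\sigma>0$, Theorem 2.1 shows that this accuracy can be reached from simulations alone if and only if $S\gtrsim\max(T,\sigma^{-d/\beta})$.

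## 3. Data-Driven Estimating Functions

We replace the likelihood by a function $\Psi(\theta,y)\in\mathbb R^m$ that nearly vanishes when $y\in\mathcal N_\theta$ and is sensitive to $\theta$. Its sample average then has very small fluctuations.

### 3.1. Existence and Interpolation

**Lemma 3.1.** *There is a constant $L_1$ such that, for every model and every $\theta^\dagger\in\mathcal M_0$, some $\Psi^\dagger:\mathbb R^{m+n}\to\mathbb R^m$ with $\|\Psi^\dagger\|_\beta\le L_1$ satisfies*
$$\Psi^\dagger(\theta,G(\theta,u))=0\ \text{ for all }\theta,u,\qquad \mathbb E\,\partial_\theta\Psi^\dagger(\theta^\dagger,G(\theta^\dagger,U))=-I.$$

**Proof.** Let $V(u)$ be the component of $\partial_\theta G(\theta^\dagger,u)$ normal to $\mathcal N_{\theta^\dagger}$. For interior $u$ and a unit vector $v$,
$$\operatorname{dist}(G(\theta^\dagger+sv,u),\mathcal N_{\theta^\dagger})\le s|V(u)v|+o(s),$$
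and the left side is at most $Ls$. By (A2) and the reverse Fatou lemma, $\int|V(u)v|\,du\ge1/L$. Hence $|V(u)v|\ge1/(2L)$ at some $u$ at distance at least $c$ from $\partial\mathcal U$.

Applying this successively, choose points $u^{(j)}$ and unit normals $\nu_j$, $j\le m$, such that $a_j=\partial_\theta G(\theta^\dagger,u^{(j)})^\top\nu_j$ has a component of length at least $1/(2L)$ orthogonal to $a_1,\dots,a_{j-1}$. The matrix with rows $a_j^\top$ then has a bounded inverse.

Let $P_j$ be the orthogonal projection onto the tangent space at $G(\theta^\dagger,u^{(j)})$. By (A1) and the inverse function theorem, the equation $P_jG(\theta,w)=P_jy$ has a locally unique solution $w_j(\theta,y)$ of bounded $C^\beta$ norm. It is defined on a ball of fixed radius about $(\theta^\dagger,G(\theta^\dagger,u^{(j)}))$. Take a smooth cutoff $\chi_j\ge0$ supported in the concentric ball of a small radius $r$ and equal to one on the ball of radius $r/2$. Put
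$$\psi_j(\theta,y)=\chi_j(\theta,y)\,\nu_j\cdot\big(y-G(\theta,w_j(\theta,y))\big).$$
If $y=G(\theta,u)$ and $\chi_j(\theta,y)\ne0$, then $|u-u^{(j)}|\lesssim r$ by (A1). Thus $w_j=u$ and $\psi_j=0$. At such a point,
$$\partial_\theta\psi_j=-\chi_j\nu_j^\top(\partial_\theta G+\partial_uG\,\partial_\theta w_j)=-\chi_j\big(a_j^\top+o(1)\big),$$
uniformly as $r\to0$. Also $\mathbb E\chi_j(\theta^\dagger,G(\theta^\dagger,U))\gtrsim r^d$. For a small fixed $r$, the matrix $B=\mathbb E\,\partial_\theta\psi(\theta^\dagger,G(\theta^\dagger,U))$ therefore has a bounded inverse. Take $\Psi^\dagger=-B^{-1}\psi$. ∎

**Lemma 3.2.** *Let $z_1,\dots,z_N$ be i.i.d. in $[0,1]^D$ with density at least $1/L$, where $2\le N\le S^\gamma$, and let $s=N^{-1/D}$. There is a function $H\ge s$, depending only on these points, such that $\sup_z\mathbb EH(z)^p\le C_ps^p$ for every $p>0$, and the following holds. Every $g$ with $\|g\|_\beta\lesssim1$ and $\max_i|g(z_i)|\lesssim\sigma$ satisfies*
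$$|g(z)|\lesssim\sigma+H(z)^\beta,\qquad|\nabla g(z)|\lesssim\sigma/s+H(z)^{\beta-1}. \tag{4}$$
*With probability at least $1-1/N$, all such $g$ also satisfy*
$$\|g\|_\infty\le C\sigma+\Lambda s^\beta,\qquad|g(z)-g(z')|\le C\sigma+\Lambda s^{\beta-1}|z-z'|. \tag{5}$$

**Proof.** A polynomial $P$ of degree at most $k$ on a cube of side $a$ satisfies $a\|\nabla P\|_\infty\lesssim\|P\|_\infty$. Call the cube *full* if each of its $q^D$ congruent subcubes contains a sample point. For a large constant $q$, the supremum of $|P|$ on a full cube is at most twice its maximum at the sample points there.

Let $H(z)$ be the smallest side length, not less than $s$, of a full dyadic cube containing $z$. Set $H(z)=1$ if there is none. Applying the two polynomial bounds to the Taylor polynomial of $g$ at $z$ gives (4).

A cube of side $a$ fails to be full with probability at most $q^De^{-c(a/s)^D}$. This gives the moment bounds. A union bound gives $\sup H\lesssim s\log N$ with probability at least $1-1/N$, and hence the first part of (5). For the second part, integrate the gradient if $|z-z'|\le s$, and use the first part otherwise. ∎

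### 3.2. Learning the Estimating Function

Fix a small constant $\kappa$, and then a sufficiently small constant $\varepsilon\le1/8$. Split the observations into two halves. Only the first half is used in Procedures (1-A)–(1-C).

*(1-A)* Make $S/4$ runs at independent uniform parameters. Minimize
$$\max_t\min_i\big(|\vartheta-\theta_i|+|y_t^\dagger-y_i|\big)$$
over $\vartheta\in\mathcal M_0$. Let $\mathcal B$ be the closed ball of radius $\varepsilon$ about the minimizer.

*(1-B)* Select $\tilde\theta\in\mathcal B$ and $\Psi$ with $\|\Psi\|_\beta\le L_1$ such that, for all runs used so far and all $t\le T/2$,
$$|\Psi(\theta_i,y_i)|\le L_1\sigma,\qquad|\Psi(\tilde\theta,y^\dagger_t)|\le L_1\sigma,\qquad\Big|\frac2T\sum_{t\le T/2}\partial_\theta\Psi(\tilde\theta,y_t^\dagger)+I\Big|\le\kappa.$$
The feasible set is compact for local $C^1$ convergence, so the selection can be made measurable. If the set is empty, return an arbitrary estimate.

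*(1-C)* In the sequential case only, repeat the following a fixed large number $J_0$ of times: make $S/(4J_0)$ runs at the current $\tilde\theta$, and redo (1-B).

*(1-D)* Freeze $\Psi$, and let $\bar\Psi(\vartheta)$ be the average of $\Psi(\vartheta,y_t^\dagger)$ over the second half of the observations. Starting from $\vartheta_0=\tilde\theta$, iterate
$$\vartheta_j=\operatorname{Proj}_{\mathcal B}\big(\vartheta_{j-1}+\bar\Psi(\vartheta_{j-1})-\hat b_j\big),\qquad j=1,\dots,J=\lceil\log_2N_*\rceil+1,$$
and return $\hat\theta=\vartheta_J$. Here $\hat b_j$ is an average over $N_j=\lceil2^{j-J-3}S\rceil$ fresh runs, defined as follows.

- In the sequential case, set $\eta=0$ and $N_*=S$. Make the runs at $\vartheta_{j-1}$, and average $\Psi(\vartheta_{j-1},y_i)$.
- In the offline case, fix $\eta\in[S^{-1/m},1/8]$ and set $N_*=S\eta^m$. Use runs at independent uniform parameters, and average $\eta^{-m}K((\theta_i-\vartheta_{j-1})/\eta)\Psi(\theta_i,y_i)$. The kernel $K$ is bounded, is supported in $[-1,1]^m$, and satisfies $\int KP=P(0)$ for polynomials $P$ of degree at most $k$.

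Since $\sum_jN_j\le S/4+J\le S/2$, the budget is respected. In the offline case, all runs can be made in advance.

## 4. Error Estimation

### 4.1. Error of the Fitted Function

For a fitted pair $(\Psi,\tilde\theta)$, define
$$g(\theta,u)=\Psi(\theta,G(\theta,u)),\qquad g^\dagger(u)=\Psi(\tilde\theta,G(\theta^\dagger,u)).$$
Both have bounded $C^\beta$ norm. The first is $O(\sigma)$ at the fitted points $(\theta_i,u_i)$, and the second is $O(\sigma)$ at the fitted points $u_t^\dagger$. Lemma 3.2 holds simultaneously for all such functions, so it applies although $\Psi$ depends on the data. For $g$, we build $H$ from the first half of the runs in (1-A), so that $s\asymp h$.

**Proposition 4.1.** *With probability tending to one, $\theta^\dagger\in\mathcal B$, every fit is feasible, and every fitted $\Psi$ satisfies*
$$|\mathbb E\,\partial_\theta\Psi(\vartheta,G(\theta^\dagger,U))+I|\le2\kappa,\qquad|\nabla\bar\Psi(\vartheta)+I|\le2\kappa\qquad(\vartheta\in\mathcal B), \tag{6}$$
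*where the expectation is over $U$ only. The final fit satisfies*
$$|\tilde\theta-\theta^\dagger|+\|g(\theta^\dagger,\cdot)\|_{L^2}=O_P(\tau_0),$$
*where $\tau_0=\tau$ in the sequential case and $\tau_0=\tau+S^{-1/m}h^{\beta-1}$ in the offline case.*

**Proof.** The criterion in (1-A) is at most $2\sigma+o_P(1)$ at $\theta^\dagger$, and hence at its minimizer $\vartheta$. Each point $G(\theta^\dagger,u_t^\dagger)$, $t\le T/2$, is then within $C\sigma+o_P(1)$ of $\mathcal N_\vartheta$. The points $u_t^\dagger$ form an $o_P(1)$-net of $\mathcal U$, so (A2) gives $|\vartheta-\theta^\dagger|\le C\sigma+o_P(1)$. Thus $\theta^\dagger\in\mathcal B$ if $\sigma_0$ is small.

The derivatives $\partial_\theta\Psi$ with $\|\Psi\|_\beta\le L_1$ are bounded and equicontinuous, and the data lie in a fixed ball. The law of large numbers therefore holds uniformly over this class and over all models. It follows that $(\Psi^\dagger,\theta^\dagger)$ is feasible. Equicontinuity and the last constraint in (1-B) then give (6), once $\varepsilon$ and $\sigma_0$ are small.

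Next, write $g(\theta^\dagger,u)-g^\dagger(u)=D(u)(\theta^\dagger-\tilde\theta)$, where $D(u)$ is the average of $\partial_\theta\Psi(\cdot,G(\theta^\dagger,u))$ along the segment from $\tilde\theta$ to $\theta^\dagger$. By (6), each unit vector $v$ satisfies $|D(u)v|\ge1/2$ for some $u$. Partition $\mathcal U$ into a fixed number of small cubes $Q$. By equicontinuity, $|D(u)v|\ge1/4$ throughout one of them. Therefore
$$|\tilde\theta-\theta^\dagger|\le4\max_Q\inf_{u\in Q}|g(\theta^\dagger,u)-g^\dagger(u)|. \tag{7}$$
Conversely, $\|g(\theta^\dagger,\cdot)-g^\dagger\|_\infty\le L_1|\tilde\theta-\theta^\dagger|$. It remains to find one good point in each $Q$.

*Offline, $T\le h^{-d}$.* Here $\ell=h$, and (4) gives $\|g(\theta^\dagger,\cdot)\|_{L^2}=O_P(\tau)$. In (7), use the first $u_t^\dagger$ in $Q$. It is independent of $H$, so $g(\theta^\dagger,u_t^\dagger)=O_P(\tau)$, while $g^\dagger(u_t^\dagger)=O(\sigma)$.

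*Offline, $T>h^{-d}$.* Now (4), applied to the observations, gives $\|g^\dagger\|_{L^2}=O_P(\tau)$. From the second half of the runs in (1-A), choose the run with $u_i\in Q$ and $\theta_i$ closest to $\theta^\dagger$. Then $|\theta_i-\theta^\dagger|=O_P(S^{-1/m})=o_P(h)$. This run is independent of both functions $H$. Thus $g^\dagger(u_i)=O_P(\tau)$, and integrating the gradient bound in (4) gives
$$g(\theta^\dagger,u_i)=O_P(\sigma+S^{-1/m}h^{\beta-1}).$$
The claim follows from (7) and its converse.

*Sequential.* Let $\tilde\theta_j$ be the estimate after round $j$, and let $e_j=|\tilde\theta_j-\theta^\dagger|$. For the fit made in round $j$, (5) gives
$$\|g(\theta^\dagger,\cdot)-g(\tilde\theta_{j-1},\cdot)\|_\infty\le C\sigma+S^{-c}e_{j-1}. \tag{8}$$
If $T\le S$, apply (4) to $g(\tilde\theta_{j-1},\cdot)$ using the runs of round $j$, and evaluate (7) at the first observation in each $Q$. If $T>S$, apply (4) to $g^\dagger$, and evaluate (7) at the first run of round $j$ in each $Q$. The hidden variables are independent, so both cases give
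$$e_j\le O_P(\tau)+4S^{-c}e_{j-1}.$$
Since $\tau\ge S^{-\gamma\beta}$, a fixed $J_0$ gives $e_{J_0-1},e_{J_0}=O_P(\tau)$. Finally, one of $g(\tilde\theta_{J_0-1},\cdot)$ and $g^\dagger$ has $L^2$ norm $O_P(\tau)$, and both are uniformly within $O_P(\tau)$ of $g(\theta^\dagger,\cdot)$. ∎

### 4.2. Error after Correction

**Proposition 4.2.** *For every $d\ge1$, the sequential estimator has error $O_P(\tau/\sqrt{S\wedge T})$, and the offline estimator has error*
$$O_P\Big(\frac{\tau}{\sqrt T}+\eta^\beta+\frac{\tau+\eta h^{\beta-1}}{\sqrt{S\eta^m}}\Big).$$

**Proof.** Condition on the fit, and put $b(\theta)=\mathbb E\Psi(\theta,Y(\theta))$. By (A1) and (A3), $\|b\|_\beta\lesssim1$. By (5), both $b$ and $g$ are bounded by $C\sigma+\Lambda h^\beta$. A uniformly small function with bounded $C^\beta$ norm has a uniformly small gradient. We may therefore assume $\|\nabla b\|_\infty,\|\nabla g\|_\infty\le\kappa$.

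Let $Z=\bar\Psi-b$. By (6), $|\nabla Z+I|\le3\kappa$ on $\mathcal B$. Moreover, $Z(\theta^\dagger)$ is a centered average over fresh observations, so Proposition 4.1 gives $Z(\theta^\dagger)=O_P(\tau_0/\sqrt T)$. Define
$$V=\sigma+\Big(\int_{[-1,1]^m}\|g(\theta^\dagger+\eta z,\cdot)\|_{L^2}^2\,dz\Big)^{1/2}.$$
Then $V=O_P(\tau+\eta h^{\beta-1})$. If $\eta\ge h$, this follows from the first bound in (4). If $\eta<h$, integrate the second bound from $\theta^\dagger$, and use Proposition 4.1 with $\tau_0\le\tau+\eta h^{\beta-1}$.

Given the past, $\hat b_j$ estimates $b(\vartheta_{j-1})$ with bias $O(\eta^\beta)$. Its standard deviation is at most
$$C\,\frac{V+\kappa|\vartheta_{j-1}-\theta^\dagger|}{\sqrt{N_jN_*/S}},$$
where $C$ does not depend on $\kappa$, and $N_jN_*/S\ge2^{j-5}$. Projection onto $\mathcal B$ does not increase the distance to $\theta^\dagger$, so
$$|\vartheta_j-\theta^\dagger|\le3\kappa|\vartheta_{j-1}-\theta^\dagger|+|Z(\theta^\dagger)|+|\hat b_j-b(\vartheta_{j-1})|.$$
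Let $\epsilon_j$ be the root mean square error of $\vartheta_j$, given the fit and all observations. For small $\kappa$,
$$\epsilon_j\le\tfrac12\epsilon_{j-1}+|Z(\theta^\dagger)|+C\eta^\beta+CV2^{-j/2}.$$
Hence $\epsilon_J\lesssim|Z(\theta^\dagger)|+\eta^\beta+(V+|\tilde\theta-\theta^\dagger|)/\sqrt{N_*}$.

This proves the claim, except for an extra offline term $S^{-1/m}h^{\beta-1}/\sqrt T$. That term is at most $\tau/\sqrt T$ if $T\le h^{-d}$, and at most $\eta^\beta$ if $\eta\ge h$. In the remaining case $T>Sh^m>S\eta^m$, so it is at most $\eta h^{\beta-1}/\sqrt{S\eta^m}$. ∎

The minimizing $\eta$ in (2) tends to zero, because $\eta^\beta\le\Delta_*\lesssim S^{-\beta/(2\beta+m)}$. Proposition 4.2 thus proves the upper bounds in both theorems for $d\ge2$, without logarithmic factors. The sharper bounds for $d=1$ are proved in the Appendix.

## 5. Lower Bounds

We construct two random models whose true parameters are at distance $\Delta$, and whose data laws are at total variation distance $\mathrm{TV}<1/2$. An estimator with error at most $\Delta/3$, with probability at least $3/4$, would distinguish them with total error at most $1/2$. This is impossible, so the minimax error is at least $\Delta/3$.

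All our models have uniform $U$ and the form
$$G(\theta,u)=(u,F(\theta,u),0,\dots,0),\qquad F(\theta,u)=\theta\cdot\mathbf a(u)+f(\theta,u),$$
where $\mathbf a(u)=(1,u^1,\dots,(u^1)^{m-1})$ and $\|f\|_\beta$ is at most a small constant. The distance to a Lipschitz graph is comparable to the vertical distance, and the components of $\mathbf a$ are linearly independent. Hence (A1) and (A2) hold for large $L$.

The noise is $\sigma\zeta$ in coordinate $d+1$, which we call the *height*. Here $\zeta$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. The square root of this density belongs to $H^1(\mathbb R)$, so a shift by $b$ costs squared Hellinger distance at most $Cb^2$. By subadditivity over products, shifting independent copies of $\zeta$ by amounts $b_i$ costs
$$\mathrm{TV}^2\lesssim\sum_ib_i^2. \tag{9}$$
With $f=0$, this already gives the lower bound $\sigma/\sqrt T$ for a known model.

### 5.1. Hiding a Displacement in a Random Manifold

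Let $\varphi:\mathbb R^m\to[0,1]$ be smooth, equal to one for $|x|\le1/2$, and supported in $|x|<1$. Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\sum_{q\in\mathbb Z^d}\chi(\cdot-q)=1$. Using independent copies $\zeta_{q\alpha}$ of $\zeta$, define
$$A(x,v)=\varphi(x)\sum_{q\in\mathbb Z^d}\chi(v-q)\sum_{\alpha\in\mathbb N_0^{m+d}}2^{-|\alpha|}\zeta_{q\alpha}\,(x,v-q)^\alpha.$$
Each derivative of $A$ is bounded by a deterministic constant.

Given finitely many distinct points $z_i=(x_i,v_i)$, write $j\sim i$ if $j\ne i$, $|x_j|<1$ and $|v_j-v_i|_\infty<2$. For $|x_i|<1$ and a large constant $C_0$, put
$$W_i=\prod_{j\sim i}\frac{C_0}{|z_i-z_j|}\ge1.$$

**Lemma 5.1.** *Suppose $b_i=0$ whenever $|x_i|>1/2$. Then the laws of $(A(z_i))_i$ and $(A(z_i)+b_i)_i$ satisfy $\mathrm{TV}^2\lesssim\sum_ib_i^2W_i^2$.*

**Proof.** Let $I_q$ index the points with $|x_i|<1$ and $|v_i-q|_\infty<1$. The polynomial
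$$P_q(z)=\sum_{i\in I_q}b_i\prod_{j\in I_q\setminus\{i\}}\frac{(z-z_j)\cdot(z_i-z_j)}{|z_i-z_j|^2}$$
equals $b_i$ at $z_i$ for $i\in I_q$. Adding $P_q$ to the $q$th power series, for every $q$, adds $\varphi(x_i)b_i=b_i$ to $A(z_i)$.

For $P=\sum_\alpha p_\alpha(x,v-q)^\alpha$, let $\|P\|=\sum_\alpha2^{|\alpha|}|p_\alpha|$. This norm is submultiplicative, and each linear factor above has norm at most $C/|z_i-z_j|$. By Cauchy–Schwarz and $|I_q|\le2^{|I_q|-1}$, we have $\|P_q\|^2\le\sum_{i\in I_q}b_i^2W_i^2$ for large $C_0$.

The required shift of $(\zeta_{q\alpha})_\alpha$ has Euclidean norm at most $\|P_q\|$. Each point belongs to at most $2^d$ sets $I_q$, so (9) proves the claim. ∎

Set $p=\min(d,2)$. Let $\omega=1$ if $d\ge3$, and $\omega=\log^2S$ otherwise. From now on, expectations exclude the event that two hidden variables are within $S^{-C}$ of each other. For large $C$, this event has probability $o(1)$.

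Suppose $v_j=\omega u_j/s$ for some $s\le1$, and at most $Cs^{-d}$ points have $|x_j|<1$. Condition on all $x_j$ and on $u_i$, and use $|z_i-z_j|\ge|v_i-v_j|$. Each of these points contributes to $W_i^p$ an independent factor of mean at most $1+C(s/\omega)^d\omega\le1+Cs^d$. Indeed, the integral of $|v|^{-p}$ over $S^{-C}\le|v|\le C$ is $O(\omega)$. Thus
$$\mathbb EW_i^p\lesssim1. \tag{10}$$

### 5.2. Sequential Methods

Take $f(u)=c(\ell/\omega)^\beta A(0,\omega u/\ell)$, whose $C^\beta$ norm is $O(c)$. A run at any parameter can be computed from the pair $(u_i,f(u_i)+\sigma\zeta_i)$. We may therefore reveal these $S$ pairs at the start, which removes the adaptivity.

Let $\theta_0$ be the center of $\mathcal M$, and let $\mathbf e_1$ be the first coordinate vector. Compare $(f,\theta_0)$ with $(f,\theta_0+\Delta\mathbf e_1)$ if $T\le S$, and with $(f-\Delta,\theta_0+\Delta\mathbf e_1)$ otherwise. In both cases, only the $S\wedge T$ heights of the smaller sample change, each by $\Delta$ in absolute value.

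Condition on the hidden variables. Absorb each change into the noise or into $A$, whichever is cheaper. By (9), Lemma 5.1, the triangle inequality and $\mathrm{TV}\le1$,
$$\mathrm{TV}^2\lesssim\omega^{2\beta}\sum_i\Delta^2\min\{\nu^{-2},W_i^2\ell^{-2\beta}\},\qquad\nu=\Delta+\sigma.$$
The minimum is at most $\nu^{-2}$, and also at most $\nu^{p-2}W_i^p\ell^{-p\beta}$. By (10),
$$\mathbb E\,\mathrm{TV}^2\lesssim\frac{\omega^{2\beta}(S\wedge T)\Delta^2}{\nu^{2-p}(\nu+\ell^\beta)^p}.$$
For $d\ge2$, this is small when $\Delta=c\,\omega^{-\beta}\tau/\sqrt{S\wedge T}$. For $d=1$, the denominator is at least each of $\sigma^2$, $\sigma\ell^\beta$ and $\Delta\ell^\beta$, which give the three stated terms. This proves the lower bounds in Theorem 2.1. ∎

### 5.3. Offline Methods

Draw $\theta_0$ uniformly from $[3/8,5/8]^m$, independently of the design, and reveal it to the estimator. Write $x=\theta-\theta_0$. Whatever the design, each $x_i=\theta_i-\theta_0$ has a bounded density. By Markov's inequality, with probability at least $0.99$, at most $CSh^m=Ch^{-d}$ runs have $|x_i|<h$. We restrict expectations to this event. Note that $h^{-d}\le\ell^{-d}$ and $T\le\ell^{-d}$.

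*Step 1: The two models.* Let $f=f^{(1)}+f^{(2)}$ be the sum of two independent copies of
$$c\,\omega^{-\beta}\Big[\ell^\beta A_0\Big(\frac xh,\frac{\omega u}{\ell}\Big)+h^{\beta-1}\sum_{j=1}^mx^jA_j\Big(\frac xh,\frac{\omega u}{h}\Big)\Big], \tag{11}$$
where $A_0,\dots,A_m$ are independent copies of $A$ and $x^j$ is the $j$th coordinate. By scaling, $\|f\|_\beta=O(c)$. For $\Delta\le\Delta_*$, put
$$\Phi(\theta)=\theta-\Delta\varphi(x/r)\mathbf e_1,\qquad r=C_1\Delta^{1/\beta}.$$
Choose $C_1\ge2$ so that $\|\Phi-\mathrm{id}\|_\beta\le1/2$. Then $\Phi$ is bi-Lipschitz, preserves the ball $|x|<r$, and maps $\theta_0+\Delta\mathbf e_1$ to $\theta_0$.

Compare the model $G$ with true parameter $\theta_0$ and the model $G(\Phi(\cdot),\cdot)$ with true parameter $\theta_0+\Delta\mathbf e_1$. Both satisfy (A1)–(A3) for large $L$. They produce identical observations, and differ only in the heights of runs with $|x_i|<r$.

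*Step 2: Comparing the data.* Assume for now that $r\le h/2$. Condition on $\theta_0$, the design and the hidden variables. We pass from the first model to the second in two stages.

In the first stage, replace $\theta_i$ by $\Phi(\theta_i)$ in $\theta\cdot\mathbf a+f^{(1)}$ only. Given $f^{(1)}$, this changes the affected heights by deterministic amounts $O(\Delta)$. We absorb them into $f^{(2)}$ and the noise.

Let $W_i$ be the weights for $A_0$, computed from all data points. Let $W_i'$ be the weights for $A_1,\dots,A_m$, computed from the runs only. The observations can be omitted from $W_i'$ because they have $x=0$, where these terms of (11) vanish. Assign each change to the noise, to $A_0$, or to the $A_j$ with the largest $|x_i^j|$, according to which term attains
$$\Gamma_i=\max\{\sigma,\ \ell^\beta/W_i,\ |x_i|h^{\beta-1}/W_i'\}.$$
Apply (9) or Lemma 5.1 to these $m+2$ independent ingredients in turn, conditioning on the others. Since $\mathrm{TV}\le1$, the first stage costs
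$$\mathrm{TV}^2\lesssim\omega^{2\beta}\sum_{|x_i|<r}\frac{\Delta^2}{(\Delta\vee\Gamma_i)^2}. \tag{12}$$

In the second stage, make the same replacement in $f^{(2)}$. Condition on $f^{(2)}$, and absorb the changes into $f^{(1)}$ and the noise. This gives (12) with $x_i$ replaced by $\Phi(\theta_i)-\theta_0$. These points again have bounded densities and the same count in $|x|<h$. The following estimates therefore apply to both stages.

*Step 3: Averaging.* Put $\nu(x)=\Delta+\sigma+|x|h^{\beta-1}$. Then $\Delta\vee\Gamma_i$ is at least each of $\nu(x_i)/(3W_i')$ and $\ell^\beta/W_i$. We claim that
$$\mathbb E\big[(\Delta\vee\Gamma_i)^{-2}\mid x_i\big]\lesssim\nu^{p-2}(\nu+\ell^\beta)^{-p}. \tag{13}$$
For $d\ge2$, this follows by applying (10) to $W_i$ and $W_i'$.

For $d=1$, it suffices to bound the conditional means of $W_i'^2$ and $W_iW_i'$ by a constant. Here the design is independent and uniform, and we also exclude the event, of probability $o(1)$, that two $x_j$ are within $S^{-C}$. Condition on $\theta_0$ and $(x_i,u_i)$. In one factor $W_i'$, bound each distance below by its $x$ component. In the other factor, bound it below by its $u$ component. Every other run then contributes an independent factor of mean at most
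$$1+Ch^m(h/\omega)\log^2S=1+C/S.$$
Every observation contributes a factor of mean at most $1+C(\ell/\omega)\log S\le1+C/T$. This proves (13).

Combining (12) and (13) gives
$$\mathbb E\,\mathrm{TV}^2\lesssim\omega^{2\beta}\mathcal I(\Delta),\qquad\mathcal I(\Delta)=S\int_{|x|<C_1\Delta^{1/\beta}}\frac{\Delta^2\,dx}{\nu^{2-p}(\nu+\ell^\beta)^p}. \tag{14}$$

We now check the assumption on $r$. Taking $(\eta,\lambda)=(h,1)$ in (2) shows $\Delta_*\le4(\sigma\vee h^\beta)$. If $\sigma<h^\beta$, then $r\le h/2$ whenever $\Delta/\Delta_*$ is small enough. If $\sigma\ge h^\beta$, then $\nu+\ell^\beta\lesssim\sigma$ on the domain of integration, because $|x|h^{\beta-1}\le|x|^\beta+h^\beta$. In that case (14) follows from the noise alone, with no condition on $r$.

*Step 4: Evaluating the integral.* Let $\Delta_0=\Delta_*/(2C_1^\beta)$. In polar coordinates,
$$\mathcal I(\Delta_0)\asymp\int_0^{(\Delta_*/2)^{1/\beta}}\mathcal J(\eta)\,\frac{d\eta}{\eta},\qquad\mathcal J(\eta)=\frac{S\eta^m\Delta_0^2}{\nu^{2-p}(\nu+\ell^\beta)^p}.$$
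Choose $\lambda=1$ if $d\ge2$, and $\lambda=\nu/(\nu+\ell^\beta)$ if $d=1$. With $\mu=\lambda(\nu+\ell^\beta)$ and $N=S\eta^m\lambda^d$, we have
$$\mathcal J=N\Delta_0^2/\mu^2,\qquad\mu\ge\Delta_0,\qquad\sigma+\eta h^{\beta-1}+\lambda\ell^\beta\le2\mu.$$
If $N<1$, then $\mathcal J\le1$. Otherwise $(\eta,\lambda)$ is admissible in (2), so $\Delta_*/2\le2\mu/\sqrt N$ and $\mathcal J\le4$.

For $\eta\le\Delta_0$, the function $\mathcal J$ is comparable to a multiple of $\eta^m$. Since $\Delta_0\gtrsim S^{-\beta/m}$, it follows that $\mathcal I(\Delta_0)\lesssim\log S$. For $d\ge2$, $\mathcal J$ is comparable to $\min(a\eta^m,b\eta^{m-2})$ for some $a,b>0$. If also $m\ne2$, neither exponent vanishes, and $\mathcal I(\Delta_0)\lesssim\sup\mathcal J\lesssim1$.

Finally, the substitution $x=\epsilon^{1/\beta}x'$ shows that $\mathcal I(\epsilon\Delta_0)\le\epsilon^{m/\beta}\mathcal I(\Delta_0)$ for $\epsilon\le1$. Thus (14) is small for $\Delta=c\Delta_*$ when $d\ge3$ and $m\ne2$, and for $\Delta=\Delta_*/\Lambda$ in the other cases. This proves the lower bound involving $\Delta_*$.

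*Step 5: The term $\tau/\sqrt T$.* We already have the bound $\sigma/\sqrt T$. For $d\ge2$, keep only $A_0$ in (11), and compare the true parameters $\theta_0$ and $\theta_0+\Delta\mathbf e_1$ in the same random model, with $\Delta\le h/2$. Now only the $T$ observations change. The two stages of Step 2 and (10) give
$$\mathbb E\,\mathrm{TV}^2\lesssim\omega^{2\beta}T\Delta^2\ell^{-2\beta},$$
so $R_{\rm off}\gtrsim\omega^{-\beta}\ell^\beta/\sqrt T$.

For $d=1$, we have $\ell=1/T$, and this term is already bounded by $\Delta_*$. Indeed, the expression in (2) is at least $\ell^\beta$ if $\eta\ge h$. If $\eta<h$, the arithmetic-geometric mean inequality bounds it below by
$$\sqrt{\frac{\eta h^{\beta-1}\ell^\beta}{S\eta^m}}\ge\sqrt{h^{\beta+1}\ell^\beta}\ge\frac{\ell^\beta}{\sqrt T}.$$
This completes the lower bounds in Theorem 2.2. ∎

## 6. Conclusion

We have found the optimal accuracy of simulation-based parameter estimation on an unknown moving manifold, from noiseless data up to a fixed noise level. For sequential methods and $d\ge2$, the unknown geometry acts like an additional noise whose size is the manifold estimation error. Offline methods pay a further price, which no choice of training parameters removes in these dimensions.

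Some limitations remain. Logarithmic gaps are left for $d\le2$, and for offline methods with $m=2$. For curves, the offline lower bound covers only uniform random designs with $T\ge S^{1/(m+1)}$. Our samples are independent and our noise is bounded, so the model is an idealization of the time series experiments in [1]. The results concern point estimation rather than posterior approximation. Finally, Procedure (1-B) is convex for fixed $\tilde\theta$, but we have not bounded its computational cost.

## Appendix A. Additional Results on Curves

We prove the upper bounds for $d=1$. On a curve, it pays to compare only those runs and observations that are unusually close to each other. All bounds below hold with probability tending to one.

*Choice of scales.* In the sequential case, set
$$N=S,\qquad\lambda=\max\{\sigma/\ell^\beta,\ (\log S)/(S\wedge T)\}.$$
In the offline case, start from a minimizer of (2) and multiply $\eta$ by $\log S$. Then raise $\lambda$, if necessary, to $\min\{1,(\sigma+\eta h^{\beta-1})/\ell^\beta\}$, and set $N=S\eta^m$. These changes increase the expression in (2) by at most a factor $\Lambda$.

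If $\lambda\ge1$, Proposition 4.2 already gives the required bound. Otherwise, put $\delta=\lambda\ell$, $v=\lambda\ell^\beta$ and $N_p=NT\delta$. Then
$$\sigma\le v\le S^{-c}\delta,\qquad N\delta\le1,\qquad T\delta\le1,\qquad N_p\ge\log S.$$
In the offline case, also $\eta h^{\beta-1}\le v$ and $\eta\le\delta$. It suffices to attain error $\Lambda v/\sqrt{N_p}$ sequentially, and $\Lambda(\eta^\beta+v/\sqrt{N_p})$ offline.

*A sharper bound for the fit.* We claim that Procedures (1-A)–(1-C) give
$$|\tilde\theta-\theta^\dagger|\le\Lambda v,\qquad|g(\theta^\dagger,u)-g(\theta^\dagger,u')|\le\Lambda\big(v+\ell^{\beta-1}|u-u'|\big). \tag{15}$$
In each interval $Q$ of (7), count the pairs of a run and an observation with $|u_i-u_t^\dagger|\le\delta$. Offline, use the runs of (1-A) with $|\theta_i-\theta^\dagger|\le\eta$. Sequentially, use the runs of the current round. The count has mean of order $N_p$ and variance $O(N_p(1+N\delta+T\delta))=O(N_p)$. So each $Q$ contains such a pair.

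If $\ell=1/T$, apply (5) to $g^\dagger$ and evaluate (7) at $u_i$. If $\ell=1/S$, apply (5) to $g(\tilde\theta_{j-1},\cdot)$ and evaluate (7) at $u_t^\dagger$. Offline, (5) also gives $|g(\theta^\dagger,u_i)|\le C\sigma+\Lambda\eta h^{\beta-1}$, so the error is at most $\Lambda v$. Sequentially, (8) gives $e_j\le\Lambda v+4S^{-c}e_{j-1}$, so the last two errors are at most $\Lambda v$ for a large fixed $J_0$. In either case, $g(\theta^\dagger,\cdot)$ is uniformly within $\Lambda v$ of a function satisfying (5) with $s\asymp\ell$. This proves (15).

*The pair statistic.* Suppose a current estimate has error at most a known number $e_0\le\Lambda v$. As candidates, take a grid of mesh $S^{-C}$, with $C$ large, in the ball of radius $e_0$ about it. We use a fixed fraction of the unused runs and observations. Offline, these runs are uniform on $\mathcal M$. Sequentially, set $\eta=e_0$ and draw their parameters uniformly from the cube of half-side $2\eta$ about the current estimate.

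Let $w(y,y')=\exp(-|y-y'|^2/\delta^2)$ and $q=\lceil\log^2S\rceil$. Let $K$ be the tensor Legendre reproducing kernel of degree $q$ at zero, supported on $[-1,1]^m$. Then $\int KP=P(0)$ for polynomials of degree at most $q$, and $\|K\|_\infty\le(q+1)^{2m}\le\Lambda$. Fix a finite family of Lipschitz functions $\chi:\mathbb R^n\to[0,1]$ with small supports, such that every possible data point has a neighborhood of fixed radius on which one of them equals one. Define
$$Z_\chi(\vartheta)=\frac1{N_p}\sum_{i,t}K\Big(\frac{\theta_i-\vartheta}{\eta}\Big)w(y_i,y_t^\dagger)\chi(y_t^\dagger)\big[\Psi(\vartheta,y_t^\dagger)-\Psi(\theta_i,y_i)\big].$$
The new estimate is the candidate minimizing $\max_\chi|Z_\chi|$. We analyze it conditionally on the earlier stages, writing $e=|\vartheta-\theta^\dagger|\le\Lambda v$.

*Fluctuations.* Since $\sigma,\eta,e\le\delta$, (A1) shows that pairs with $|u_i-u_t^\dagger|>\delta\log S$ have weight at most $e^{-c\log^2S}$. Their contribution is smaller than every power of $1/S$, and we discard it. For the other pairs, (5) and (15) bound the square bracket by $\Lambda v$.

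Every interval of length $2\delta\log S$ contains at most $\Lambda$ of the points $u_t^\dagger$. Given the observations, the terms of $N_pZ_\chi$ indexed by $i$ are thus independent and bounded by $\Lambda v$, with total variance at most $\Lambda v^2N_p$. The conditional mean is a sum of at most $T$ independent terms, each bounded by $\Lambda vN\delta$, and $N\delta\sqrt T\le\sqrt{N_p}$. Bernstein's inequality, applied twice with a union bound over the grid, gives
$$|Z_\chi-\mathbb EZ_\chi|\le\Lambda v/\sqrt{N_p}. \tag{16}$$

*The mean.* Let $Y(\cdot)$ and $Y'(\cdot)$ be independent copies of (1). Write $y'=Y'(\theta^\dagger)$, $r(\theta)=\Psi(\theta,Y(\theta))$ and $r'=\Psi(\theta^\dagger,y')$. For some $c_0\asymp1$,
$$\mathbb EZ_\chi(\vartheta)=\frac{c_0}{\delta}\,\mathbb E\int K(z)X(\vartheta+\eta z)\,dz,\qquad X(\theta)=w(Y(\theta),y')\chi(y')\big[\Psi(\vartheta,y')-r(\theta)\big].$$
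Only the event $|U-U'|\le\delta\log S$ matters, and it has probability at most $\Lambda\delta$.

On this event, replace $Y$ and $r$ by their Taylor polynomials of degree $k$ at $\vartheta$. This changes $X$ by at most $C\eta^\beta(1+\Lambda v/\delta)\lesssim\eta^\beta$. The result extends to an entire function of $z$. It is bounded by a constant on the complex polydisc of radius two, because the imaginary part of the polynomial replacing $Y$ is $O(\eta)=O(\delta)$. By Cauchy's estimates, it is within $C2^{-q}$ of a polynomial of degree $q$ on $[-1,1]^m$. Hence, up to terms smaller than every power of $1/S$,
$$\mathbb EZ_\chi(\vartheta)=c_0\delta^{-1}\mathbb EX(\vartheta)+O(\Lambda\eta^\beta).$$

Split the square bracket in $X(\vartheta)$ as
$$[\Psi(\vartheta,y')-\Psi(\theta^\dagger,y')]+[r'-r(\vartheta)].$$
The first part contributes at most $\Lambda e$ to $\delta^{-1}\mathbb EX(\vartheta)$. For at least one $\chi$, its contribution has norm at least $ce$. To see this, use (6) to find $y_0\in\mathcal N_{\theta^\dagger}$ with $|\partial_\theta\Psi(\theta^\dagger,y_0)(\vartheta-\theta^\dagger)|\ge e/2$, and choose $\chi$ equal to one near $y_0$. On the small support of $\chi$, the first bracket is within $e/4$ of this vector. Moreover, $\delta^{-1}\mathbb E[w\chi]\ge c$, since $w\ge c$ when $|U-U'|\le\delta$.

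For the second part, (5) gives $\|r\|_\infty\le S^{-c}$. As $\|r\|_\beta\lesssim1$, interpolation gives $\|\nabla r\|_\infty\le S^{-c'}$. Replacing $\vartheta$ by $\theta^\dagger$ in both $w$ and $r$ therefore changes the contribution by at most $\Lambda e(v/\delta+S^{-c'})=o(e)$. After this replacement, $w\,[r'-r(\theta^\dagger)]$ is antisymmetric in the two copies. The contribution is then
$$\frac1{2\delta}\mathbb E\Big[w\,\big(\chi(y')-\chi(Y(\theta^\dagger))\big)\big(r'-r(\theta^\dagger)\big)\Big]=O(\Lambda\delta v).$$
This is at most $\Lambda v/\sqrt{N_p}$, because $1\le N_p\le T\le1/\delta$.

*Completion of the proof.* Put $\epsilon=\eta^\beta+v/\sqrt{N_p}$. Together with (16), these estimates give, for all candidates,
$$ce-\Lambda\epsilon\le\max_\chi|Z_\chi(\vartheta)|\le\Lambda(e+\epsilon).$$
Some candidate has $e\le\epsilon$, so the minimizer has error at most $\Lambda\epsilon$. This is the required offline bound.

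In the sequential case, one round replaces the error bound $e_0$ by $\Lambda(e_0^\beta+v/\sqrt{N_p})$. Initially $e_0\le S^{-c}$, while $v/\sqrt{N_p}\ge S^{-C}$ and $\beta>1$. A fixed number of rounds, each using fresh data, therefore gives error $\Lambda v/\sqrt{N_p}$. This completes the proofs of Theorems 2.1 and 2.2. ∎

## References

1. S. W. Jiang and J. Harlim. Parameter estimation with data-driven nonparametric likelihood functions. *Entropy* 21 (2019). arXiv:1804.03272.
2. F.-X. Briol, A. Barp, A. B. Duncan and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
3. E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert. On parameter estimation with the Wasserstein distance. *Inf. Inference* 8 (2019).
4. D. T. Frazier, R. Kelly, C. Drovandi and D. J. Warne. The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
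5. P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.
6. E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019).
7. R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.
8. N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity* 31 (2015).
9. J. Blanchet, H. Chen, Y. Lu and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.
10. C. Gouriéroux, A. Monfort and E. Renault. Indirect inference. *J. Appl. Econometrics* 8 (1993).
11. P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. *J. R. Stat. Soc. B* 74 (2012).
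12. H. Jiang, Y. Wang and Y. Yang. Simulation-based inference via Langevin dynamics with score matching. arXiv:2509.03853.
13. F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74 (2005).
14. D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44 (2024).
15. P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
16. E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
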